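# Essential rate for approximation by neural networks on thin shells and tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Cao and Xu showed that networks with one hidden layer of $n$ neurons can approximate functions of smoothness $r$ on the sphere $\mathbf S^d$ at the rate $n^{-r/(d-1)}$. We determine how far from the sphere this rate survives. Let $M_\delta$ be the $\delta$-neighborhood of a closed smooth $d$-dimensional manifold $M\subset\mathbf R^D$, and let $1\le q\le p\le\infty$. For one analytic, strictly increasing, sigmoidal activation function, the Sobolev class $W_p^r(M_\delta)$ is approximated in $L^q$ with error at most a constant times

$$n^{-\frac r{d-1}}+\left(\delta^{D-d}/n\right)^{\frac r{D-1}},$$

uniformly for small $\delta$ and large $n$. No locally integrable activation gives a better order if $M$ contains an algebraic piece, and for general $M$ the bound is sharp up to a factor $\delta^\varepsilon$. For the shell around $\mathbf S^d\subset\mathbf R^{d+1}$ and $p=q=2$, the order is the same even for targets that do not depend on the radius. Thus, for $d\ge2$, the spherical rate survives exactly when $\delta=\mathcal O(n^{-1/(d-1)})$.

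*Keywords:* Neural networks; Ridge functions; Spherical shell; Essential rate

## 1. Introduction

A feed-forward neural network with one hidden layer computes a function

$$N_{\phi,n}(x)=\sum_{i=1}^n c_i\phi(\langle w_i,x\rangle+\theta_i),\qquad w_i\in\mathbf R^D,\quad c_i,\theta_i\in\mathbf R. \tag{1.1}$$

The density of such networks is well understood (Leshno, Lin, Pinkus, & Schocken, 1993). The complexity problem asks how fast the error can decrease with $n$. An order for which upper and lower bounds agree is called an essential rate.

Every neuron is a ridge function, so lower bounds for sums of ridge functions apply to all activation functions. Conversely, Maiorov and Pinkus (1999) constructed an activation for which three neurons approximate any continuous ridge function. On a ball in $\mathbf R^D$, the essential rate for smoothness $r$ is $n^{-r/(D-1)}$. This was proved in $L^2$ by Maiorov (1999). Extensions to $W_p^r$ in $L^q$, $q\le p$, are due to Gordon, Maiorov, Meyer, and Reisner (2002), Maiorov (2010), and Geuchen, Salanevich, Schavemaker, and Voigtlaender (2024).

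On the sphere $\mathbf S^d\subset\mathbf R^{d+1}$, spherical polynomials and suitable zonal function networks give the rate $n^{-r/d}$ (Mhaskar, Narcowich, & Ward, 1999; see Li, Mao, & Xu, 2026, for recent work at this rate). Lin, Cao, and Xu (2011) found that the networks (1.1) can do better. For even $r$, their essential rate in $L^2(\mathbf S^d)$ is $n^{-r/(d-1)}$.

That work was motivated by data collected on or near a sphere, such as satellite measurements. However, its proof uses the identity $|x|=1$ and says nothing about the network at nearby points. On a shell of any fixed thickness, the theorem for balls gives the slower order $n^{-r/d}$. This raises two questions. How thick can the shell be before the gain is lost? Is the gain lost even if the target is still a function on the sphere, and only the length of the input is perturbed?

For deep networks there are many upper bounds on and near manifolds; see Shaham, Cloninger, and Coifman (2018) and Shen, Yang, and Zhang (2020). In particular, Cloninger and Klock (2021) obtained rates governed by the intrinsic dimension on tubes of fixed radius, for targets that are constant in the normal directions. For one hidden layer we know of no matching bounds that are uniform in the thickness.

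In this paper we answer both questions. Consider the tube of small radius $\delta$ around a closed smooth $d$-dimensional manifold in $\mathbf R^D$. For $q\le p$ and large $n$, we prove the upper bound

$$n^{-\frac r{d-1}}+\left(\frac{\delta^{D-d}}n\right)^{\frac r{D-1}}. \tag{1.2}$$

No curvature condition is needed. We prove a matching lower bound when the manifold contains an algebraic piece, as spheres, ellipsoids and rotation groups do. For an arbitrary smooth manifold the lower bound loses only a factor $\delta^\varepsilon$.

We then show that, on a spherical shell and in $L^2$, the order (1.2) is already attained by the targets $F(x/|x|)$. This is not predicted by the usual count of parameters, and it is false for a flat slab. At resolution $1/s$ these targets have about $s^d$ degrees of freedom and a ridge function has about $s$, whatever the thickness. We show that on the shell only about $\min\{s,1/\delta\}$ of the latter can be used.

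Section 2 contains notation and auxiliary facts. The upper bound is proved in Section 3 and the two lower bounds in Section 4. Section 5 combines them.

Throughout, $r$ is a positive integer. Positive constants $c,C,C_1,\dots$, as well as the thresholds $\delta_0\le1/3$ and $n_0$, may depend on the manifold and on $r,p,q$. They never depend on $n$, $\delta$ or the target. We write $A\sim B$ if $cA\le B\le CA$. When $d=1$, the term $n^{-r/(d-1)}$ is read as zero.

## 2. Notation and preliminaries

Let $M\subset\mathbf R^D$ be a compact $C^\infty$ submanifold without boundary, of dimension $d\ge1$ and codimension $k=D-d\ge1$. We write $x=(x',x'')\in\mathbf R^d\times\mathbf R^k$ and put

$$M_\delta:=\{x:\operatorname{dist}(x,M)<\delta\}.$$

We say that $M$ *contains an algebraic piece* if some polynomial map $\mathbf R^D\to\mathbf R^k$ has rank $k$ at a point of $M$ and vanishes on $M$ near that point.

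The volume of $M_\delta$ is $|M_\delta|\sim\delta^k$. For $G\subset\mathbf R^D$ let

$$\|f\|_{p,G}:=\Big(\frac1{|M_\delta|}\int_G|f|^p\,dx\Big)^{1/p},\qquad \|f\|_p:=\|f\|_{p,M_\delta},$$

with the usual change for $p=\infty$. The Sobolev class $W_p^r(M_\delta)$ is defined by $\sum_{|\alpha|\le r}\|\partial^\alpha f\|_p\le1$. The deviation of a class $W$ from a set $U$ is

$$\operatorname{dist}(W,U,L^q):=\sup_{f\in W}\inf_{g\in U}\|f-g\|_q.$$

Let $\Phi_{\phi,n}$ be the set of networks (1.1). Let $\mathcal R_n$ be the set of sums $\sum_{i=1}^n g_i(\langle\xi_i,x\rangle)$ with $\xi_i\in\mathbf R^D$ and $g_i\in C(\mathbf R)$. If $\phi\in L^q_{\rm loc}(\mathbf R)$ and $q<\infty$, then $\Phi_{\phi,n}$ lies in the $L^q(M_\delta)$-closure of $\mathcal R_n$.

For real $n\ge1$ put

$$s=s(n,\delta):=\min\Big\{n^{\frac1{d-1}},\,(n\delta^{-k})^{\frac1{D-1}}\Big\},\qquad \Psi(t):=t^{d-1}\max\{1,t\delta\}^k,$$

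where the first entry of the minimum is omitted if $d=1$. Then (1.2) is of order $s^{-r}$. Moreover,

$$s\ge n^{\frac1{D-1}},\qquad \Psi(s)=n,\qquad \Psi(As)\ge An,\qquad s(An,\delta)\le As\qquad(A\ge1). \tag{2.1}$$

Let $\mathbf H_j^d$ be the space of spherical harmonics of degree $j$, let $d\omega$ be the uniform probability measure on $\mathbf S^d$, and let $\Delta$ be the Laplace–Beltrami operator. For $M=\mathbf S^d\subset\mathbf R^{d+1}$ define

$$\mathcal W^r:=\big\{x\mapsto F(x/|x|):\ \|(1-\Delta)^{r/2}F\|_{L^2(\mathbf S^d)}\le1\big\}.$$

This class lies in a fixed multiple of $W_2^r(M_\delta)$.

For $Y\in\mathbf H_j^d$, $\xi\in\mathbf S^d$ and $\mu=0,1,\dots$, the Funk–Hecke formula (see Dai & Xu, 2013) gives

$$\int_{\mathbf S^d}\langle\xi,x\rangle^\mu Y(x)\,d\omega(x)=a(\mu,j)Y(\xi). \tag{2.2}$$

Here

$$a(\mu,j)=\frac{\Gamma(\frac{d+1}2)\,\mu!}{2^\mu\,(\frac{\mu-j}2)!\,\Gamma(\frac{\mu+j+d+1}2)}$$

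if $\mu-j$ is even and nonnegative, and $a(\mu,j)=0$ otherwise. In all cases,

$$(\mu+j+d+1)\,a(\mu,j+2)=(\mu-j)\,a(\mu,j). \tag{2.3}$$

The first lemma collects classical facts; see DeVore and Lorentz (1993), Brenner and Scott (2008), and Dai and Xu (2013). In it, $I\subset\mathbf R^l$ has diameter $a$, the norms are not normalized, and $|v|_{j,I}:=\sum_{|\alpha|=j}\|\partial^\alpha v\|_{L^p(I)}$.

**Lemma 2.1.** *Let $1\le p\le\infty$ and $N\in\mathbf N$.*

(i) *If $I$ is a cube, there is a linear operator $J_N$ on $L^p(I)$, of norm at most $C$, with values in the polynomials of degree at most $CN$, such that $\|v-J_Nv\|_{L^p(I)}\le C(a/N)^r|v|_{r,I}$.*

(ii) *Let $I$ be a cube or a ball, and $1\le j\le r$. For each $v$ there is a polynomial $P$ of degree less than $j$ with $|v-P|_{i,I}\le Ca^{j-i}|v|_{j,I}$ for $i\le j$. Consequently the orthogonal projection $\Pi$ onto the polynomials of degree less than $r$ satisfies*

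$$\|v-\Pi v\|_{L^p(I)}\le Ca^r|v|_{r,I},\qquad \|\partial^\beta\Pi v\|_{L^\infty(I)}\le C|I|^{-1/p}|v|_{|\beta|,I}\quad(|\beta|<r).$$

(iii) *A $C^\infty$ function on a closed cube is approximated in $C^r$ by polynomials of degree $N$ with error $\mathcal O(N^{-A})$ for every $A$.*

(iv) *A univariate polynomial $P$ of degree at most $N$ satisfies $\|P\|_{C[-1,1]}\le CN^2\|P\|_{L^1[-1,1]}$, and $|P(t)|\le(2|t|)^N\|P\|_{C[-1,1]}$ for $|t|\ge1$.*

We also need to enlarge a tube by a fixed factor.

**Lemma 2.2.** *Fix $\lambda\ge1$. For small $\delta$, every $f\in W_p^r(M_\delta)$ has an extension to $M_{\lambda\delta}$ with $\sum_{|\alpha|\le r}\|\partial^\alpha f\|_{p,M_{\lambda\delta}}\le C$, where $C$ may depend on $\lambda$.*

**Proof.** Let $B$ be the unit ball of $\mathbf R^k$. Let $\mathcal E_0$ be an extension operator for $B$ that is bounded in all Sobolev norms (Stein, 1970, Chapter VI). Then $\mathcal E=\Pi+\mathcal E_0(1-\Pi)$ is an extension operator that fixes the polynomials of degree less than $r$. Subtracting the polynomial of Lemma 2.1(ii), we get

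$$|\mathcal Ev|_{j,\lambda B}\le C|v|_{j,B},\qquad 0\le j\le r.$$

These inequalities are unchanged when $B$ is rescaled to $\delta B$.

A chart of $M$ and an orthonormal frame of normals give local coordinates $(u,y)$, independent of $\delta$, in which $M_\delta$ is $\{|y|<\delta\}$. Apply the rescaled $\mathcal E$ in the variable $y$. It commutes with derivatives in $u$, so it gives a uniformly bounded local extension. A fixed partition of unity joins these extensions. □

The next lemma replaces the representation of spherical polynomials used by Lin et al. (2011). Its proof uses the familiar device of differentiating with respect to the weights, as in Leshno et al. (1993).

**Lemma 2.3.** *A polynomial $P$ of total degree at most $N$ and of degree at most $m$ in $x''$ is a locally uniform limit of elements of $\mathcal R_n$, where*

$$n=\binom{N+d-1}{d-1}\binom{m+k}k.$$

**Proof.** There are $\binom{N+d-1}{d-1}$ vectors $\xi_i\in\mathbf R^d$ such that every polynomial of degree at most $N$ in $x'$ is a sum of univariate polynomials in the $\langle\xi_i,x'\rangle$ (Pinkus, 2015, Chapter 5). Hence

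$$P(x)=\sum_i\sum_{|\beta|\le m}(x'')^\beta g_{i,\beta}(\langle\xi_i,x'\rangle).$$

If $G^{(|\beta|)}=g_{i,\beta}$, the corresponding term equals

$$\partial_\eta^\beta\,G(\langle\xi_i,x'\rangle+\langle\eta,x''\rangle)\big|_{\eta=0}.$$

Replace each derivative by a forward difference quotient of step $\varepsilon$. Only the directions $(\xi_i,\varepsilon\alpha)$, with multi-indices $|\alpha|\le m$, occur. Now let $\varepsilon\to0$. □

## 3. Upper bound of approximation

We pass from ridge functions to networks by the following result of Maiorov and Pinkus (1999).

**Lemma 3.1.** *There is a real analytic, strictly increasing, sigmoidal function $\phi_*$ such that linear combinations of three translates of $\phi_*$ are dense in $C[-1,1]$.*

By Lemma 2.3, a polynomial is cheap if its degree in $x''$ is small. A closed manifold has several sheets over the $x'$-space, so we need a cutoff of bounded degree in $x''$ that selects one of them.

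**Lemma 3.2.** *For each $a\in M$ there are orthonormal coordinates $(x',x'')$, a map $\gamma\in C_c^\infty(\mathbf R^d;\mathbf R^k)$, a number $\rho>0$, and a polynomial $\zeta$ in $x''$ with coefficients in $C_c^\infty(\mathbf R^d)$, such that:*

(i) *$0\le\zeta\le1$ on $M$, and $\zeta=0$ at the points of $M$ outside the graph of $\gamma$;*

(ii) *inside the ball $B(a,2\rho)$, the manifold $M$ coincides with the graph of $\gamma$, and $\zeta=1$ on it.*

**Proof.** The map $(x,A)\mapsto A(x-a)$ is a submersion from $(M\setminus\{a\})\times\mathbf R^{d\times D}$ to $\mathbf R^d$. By the parametric form of Sard's theorem, $0$ is a regular value of $x\mapsto A(x-a)$ on $M\setminus\{a\}$ for almost every $A$. Almost every $A$ is also invertible on the tangent space at $a$. Fix such an $A$, and choose coordinates with $\ker A=\{x'=0\}$.

Then $a'$ is a regular value of the projection of $M$ to the $x'$-space. Since $M$ is compact, its part over a small ball $V$ around $a'$ is a disjoint union of graphs of smooth maps $\gamma_0,\dots,\gamma_J$, with $\gamma_0(a')=a''$. Take $\psi\in C_c^\infty(V)$ with $0\le\psi\le1$ and $\psi=1$ near $a'$. Take $\gamma$ equal to $\gamma_0$ on the support of $\psi$, and set

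$$\zeta(x)=\psi(x')\prod_{i=1}^J\frac{\langle x''-\gamma_i(x'),\,\gamma_0(x')-\gamma_i(x')\rangle}{|\gamma_0(x')-\gamma_i(x')|^2}.$$

This function equals $\psi(x')$ on the graph of $\gamma_0$ and vanishes on the rest of $M$. □

We can now prove the upper bound.

**Theorem 3.1.** *Let $1\le p\le\infty$, $0<\delta\le\delta_0$ and $n\ge n_0$. Then*

$$\operatorname{dist}(W_p^r(M_\delta),\mathcal R_n,L^p)\le C\,s(n,\delta)^{-r}. \tag{3.1}$$

**Proof.** It suffices to show that, for every sufficiently large $t$, at most $C_0\Psi(t)$ ridge functions give the error $Ct^{-r}$. By (2.1), the choice $t=s(n/C_0,\delta)$ then yields (3.1).

Put $h=\max\{\delta,1/t\}$ and $m=\lceil th\rceil$. We may assume that $h$ is smaller than any prescribed constant. Then

$$t\le m/h\le2t,\qquad t\le h^{-2m},\qquad t^{d-1}m^k\sim\Psi(t). \tag{3.2}$$

Cover $M$ by finitely many balls $B(a,\rho)$ from Lemma 3.2, and take a subordinate smooth partition of unity on a neighborhood of $M$. It is enough to approximate $\chi f$, where $f\in W_p^r(M_\delta)$ and $\chi$ is one member of the partition. Use the coordinates, $\gamma$ and $\zeta$ belonging to its ball. Let $Q\subset\mathbf R^d$ be a cube containing the projection of $M_1$.

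*Step 1. Approximation along one sheet.* By Lemma 2.1(iii), there is a polynomial map $\tilde\gamma$ of degree at most $C/h$ with $\|\gamma-\tilde\gamma\|_{C^r(Q)}\le h^r$. Let $\Gamma=\tilde\gamma$ if $t\delta\ge1$, and $\Gamma=\gamma$ otherwise. In both cases $|\Gamma-\gamma|\le\delta$ on $Q$. Put $\lambda=2+\operatorname{Lip}\gamma$ and

$$I=(-\lambda\delta,\lambda\delta)^k,\qquad \Omega=\{x:\ x'\in Q,\ x''-\Gamma(x')\in I\}.$$

By Lemma 3.2(ii), $\Omega\cap\operatorname{supp}\chi\subset M_{C\delta}$. Extend $f$ by Lemma 2.2, and let $\chi f$ be zero outside $\operatorname{supp}\chi$. Then

$$u(x',y):=(\chi f)(x',y+\Gamma(x'))$$

satisfies $\sum_{|\alpha|\le r}\|\partial^\alpha u\|_{p,Q\times I}\le C$. Define

$$U=\begin{cases}J^{x'}_{\lceil t\rceil}J_m^y\,u,&t\delta\ge1,\\[2pt] J^{x'}_{\lceil t\rceil}\Pi^y u,&t\delta<1,\end{cases}\qquad\quad P(x)=U(x',x''-\tilde\gamma(x')),$$

where the superscripts indicate the variables on which the operators act. The polynomial $P$ has total degree at most $C(t+m/h)\le Ct$, and degree at most $Cm$ in $x''$. We claim that

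$$\|\chi f-P\|_{p,\Omega}\le Ct^{-r},\qquad \sup_{M_\delta}|P|\le h^{-C_1m} \tag{3.3}$$

for an integer $C_1$.

In both cases, Lemma 2.1(i),(ii) gives

$$\|u-U\|_{p,Q\times I}\le C\big(t^{-r}+(\delta/m)^r\big)\le Ct^{-r}.$$

If $t\delta\ge1$, this is the first inequality of (3.3). Lemma 2.1(iv), applied in each variable, gives $|U|\le Ct^{2d}m^{2k}$ on $Q\times I$. It then gives $|P|\le Ct^{2d}m^{2k}(C/\delta)^{Cm}$ on $M_\delta$. Since $h=\delta$, the second inequality follows from (3.2).

If $t\delta<1$, write $U=\sum_{|\beta|<r}U_\beta(x')y^\beta$. Lemma 2.1(i),(ii) shows that $\|U_\beta\|_{L^p(Q)}\le C$. Replacing $\gamma$ by $\tilde\gamma$ therefore adds an error of at most $Ch^r=Ct^{-r}$. Also $|P|\le Ct^{2d}$ on $M_\delta$, by Lemma 2.1(iv). This proves (3.3).

*Step 2. A polynomial cutoff.* Approximate the coefficients of $\zeta$ on $Q$, with error at most $h$, by polynomials of degree at most $C/h$. The resulting polynomial $\tilde\zeta$ satisfies

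$$|\tilde\zeta(x)-\zeta(z)|\le C_2h\qquad(z\in M,\ |x-z|<\delta).$$

Hence $\zeta_h:=(\tilde\zeta+C_2h)/(1+2C_2h)$ takes values in $[0,1]$ on $M_\delta$.

Let $x\in M_\delta$ and choose $z\in M$ with $|x-z|<\delta$. If $x\in\operatorname{supp}\chi$, then $\zeta(z)=1$. If $x\notin\Omega$, the choice of $\lambda$ shows that $z$ is not on the graph of $\gamma$, so $\zeta(z)=0$. Thus

$$1-\zeta_h\le2C_2h\ \text{ on }M_\delta\cap\operatorname{supp}\chi,\qquad \zeta_h\le2C_2h\ \text{ on }M_\delta\setminus\Omega.$$

Put $\ell=2(C_1+2r)m$ and

$$H=\sum_{i=\ell}^{2\ell}\binom{2\ell}i\zeta_h^i(1-\zeta_h)^{2\ell-i}.$$

On $M_\delta$ we have $0\le H\le1$, $H\le(4\zeta_h)^\ell$ and $1-H\le(4(1-\zeta_h))^\ell$. We may assume $8C_2h\le h^{1/2}$, and then

$$1-H\le h^{\ell/2}\ \text{ on }M_\delta\cap\operatorname{supp}\chi,\qquad H\le h^{\ell/2}\ \text{ on }M_\delta\setminus\Omega. \tag{3.4}$$

*Step 3. Conclusion.* Write $\chi f-HP=(1-H)\chi f+H(\chi f-P)$. By (3.2)–(3.4),

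$$\|\chi f-HP\|_p\le Ct^{-r}+Ch^{\ell/2}(1+h^{-C_1m})\le Ct^{-r}.$$

The polynomial $HP$ has total degree at most $C(t+\ell/h)\le Ct$, and degree at most $Cm$ in $x''$. By Lemma 2.3 it is a uniform limit of sums of $Ct^{d-1}m^k\le C\Psi(t)$ ridge functions. □

Lemma 3.1, applied to each of $\lfloor n/3\rfloor$ ridge functions, gives the following consequence.

**Corollary 3.1.** *After an increase of $n_0$, estimate (3.1) also holds with $\Phi_{\phi_*,n}$ in place of $\mathcal R_n$.*

## 4. Lower bounds of approximation

We follow the scheme of Maiorov (1999), also used by Lin et al. (2011). Suitable moments of ridge sums are placed in a set with a polynomial parametrization, and a sign vector far from this set is found.

Let $\Lambda(\tau)$ be a real $L\times\nu$ matrix whose entries are polynomials of degree at most $E\ge1$ in $\tau\in\mathbf R^l$. Put

$$\Sigma_n(\Lambda):=\Big\{\sum_{i=1}^n\Lambda(\tau_i)c_i:\ \tau_i\in\mathbf R^l,\ c_i\in\mathbf R^\nu\Big\}.$$

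Maiorov's counting lemma charges about $\log E$ for each summand, which would cost a logarithm in Theorem 4.2. The next lemma charges only $\log(2+E^l/n)$, because it uses that the summands are unordered. The rank argument in its proof is a known one; see Alon (2003).

**Lemma 4.1.** *There are $K=K(l)$ and an absolute constant $c_0>0$ with the following property. If*

$$L\ge Kn\big(\nu+\log(2+E^l/n)\big), \tag{4.1}$$

*then some $\epsilon\in\{-1,1\}^L$ satisfies $\|\epsilon-z\|_{\ell^1}\ge c_0L$ for every $z$ in the closure of $\Sigma_n(\Lambda)$.*

**Proof.** Suppose first that $z_1,\dots,z_T\in\Sigma_n(\Lambda)$, $T\ge2$, are unit vectors with $|\langle z_a,z_b\rangle|\le1/2$ for $a\ne b$. We show that

$$\log T\le C(l)\,n\big(\nu+\log(2+E^l/n)\big). \tag{4.2}$$

Choose an integer $t$ with $4^{t-1}<T\le4^t$. The symmetric matrix $(\langle z_a,z_b\rangle^t)$ has trace $T$, and the sum of the squares of its entries is at most $2T$. By the Cauchy–Schwarz inequality for its eigenvalues, its rank is at least $T/2$. So the polynomials $\langle z,\cdot\rangle^t$, $z\in\Sigma_n(\Lambda)$, span a space of dimension at least $T/2$.

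For $u\ge0$, let $V_u$ be the span of all the polynomials $\langle\Lambda(\tau)c,\cdot\rangle^u$. Expansion in monomials of $c$ and $\tau$ gives

$$\dim V_u\le\binom{u+\nu-1}u(Eu+1)^l.$$

Since $(u+1)^l\le C(l)(3/2)^u$, it follows that

$$G:=\sum_{u\ge0}2^{-u}\dim V_u\le C(l)\,E^l4^\nu.$$

Fix a basis in each $V_u$. By the multinomial theorem, $\langle z,\cdot\rangle^t$ is a linear combination of products of $n$ basis elements whose degrees add up to $t$. The number of such unordered products is the coefficient of $x^ty^n$ in $\prod_{u\ge0}(1-yx^u)^{-\dim V_u}$. Evaluating this series at $x=1/2$ and $y=n/(2n+G)\le1/2$, we obtain

$$T/2\le2^ty^{-n}e^{2yG}\le2\sqrt T\,\big(e^2(2+G/n)\big)^n.$$

This proves (4.2).

By Hoeffding's inequality, a maximal family of sign vectors with pairwise $|\langle\epsilon,\epsilon'\rangle|\le L/8$ has at least $\frac12e^{L/128}$ members. Suppose that each member $\epsilon$ is at $\ell^1$-distance less than $c_0L$ from some $z_\epsilon\in\Sigma_n(\Lambda)$. Let $I_\epsilon$ be the set of coordinates at which the two vectors differ by more than $1/20$. Then $|I_\epsilon|\le20c_0L$.

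For a small absolute $c_0$, we have $|I_\epsilon|\le L/400$ and there are at most $e^{L/256}$ such sets. So at least $\frac12e^{L/256}$ members have the same set $I$. Replace the rows of $\Lambda$ indexed by $I$ by zero, and call the new matrix $\Lambda'$. The corresponding vectors $z'_\epsilon\in\Sigma_n(\Lambda')$ satisfy $\|z'_\epsilon-\epsilon\|_{\ell^2}^2\le L/200$. After normalization, their pairwise inner products are at most $1/2$ in absolute value. For large $K$ this contradicts (4.2) applied to $\Lambda'$. □

On a ball, the moments of degree at most $N$ of the ridge functions with a given direction span a space of dimension $N+1$. We need a substitute for thin domains, with constants that do not depend on their shape. Its proof adapts the dimension count of Bernstein (1972) for the derivatives of a power $b^\sigma$.

**Lemma 4.2.** *Let $\kappa,N\in\mathbf N$. Let $\Omega\subset\mathbf R^D$ be a nonempty bounded open set, and let $b$ be a polynomial of degree at most $\kappa$ that is positive on $\Omega$ and zero on $\partial\Omega$. Let $P_1,\dots,P_L$ be polynomials of degree at most $N$. Then there is a matrix $\Lambda$ as above, with*

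$$l=D,\qquad \nu\le D!\,(3\kappa)^DN,\qquad E=2N(3\kappa N)^D,$$

*such that $\big(\int_\Omega gP_i\,dx\big)_{i=1}^L$ lies in the closure of $\Sigma_n(\Lambda)$ for every $n$ and every $g\in\mathcal R_n$.*

**Proof.** It suffices to treat one ridge function. By approximation we may assume that it is

$$g_\eta(x)=G(x_1+\langle\eta,\bar x\rangle),\qquad \bar x=(x_2,\dots,x_D),\quad \eta=(\eta_2,\dots,\eta_D),$$

with a polynomial $G$. The commuting operators $X_i=\partial_i-\eta_i\partial_1$, $2\le i\le D$, annihilate $g_\eta$.

Regard $\tau=(\eta,\sigma)$ as $D$ indeterminates. Let $\mathcal P_N$ be the space of polynomials in $x$ of degree at most $N$ over the field $\mathbf R(\tau)$. List the multi-indices in $D-1$ variables of length at most $N$ as $\alpha^1,\dots,\alpha^J$, in order of nondecreasing length. Define linear maps

$$A_j:\mathcal P_N\to\mathcal P_{(\kappa+1)N},\qquad A_jP=b^{N-\sigma}X^{\alpha^j}(Pb^\sigma).$$

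In the monomial bases, their entries are polynomials in $\tau$ of degree at most $2N$. We have

$$J\ge\frac{N^{D-1}}{(D-1)!},\qquad R:=\dim\mathcal P_{(\kappa+1)N}\le(3\kappa N)^D.$$

Let $F_j$ be the sum of the ranges of the $A_i$ with $i>j$. Then $F_0\supset\dots\supset F_J=0$, so some $j$ satisfies

$$\nu:=\dim(F_{j-1}/F_j)\le R/J\le D!\,(3\kappa)^DN.$$

The subspace $Z=A_j^{-1}(F_j)$ has codimension $\nu$ in $\mathcal P_N$.

Choose a basis of $Z$. After clearing denominators, each basis element $P$ satisfies an identity on $\Omega$ of the form

$$X^{\alpha^j}(Pb^\sigma)=\sum_{i>j}X^{\alpha^i}(Q_ib^\sigma), \tag{4.3}$$

in which $P$ and the $Q_i$ are polynomials in $x$ and $\tau$. Fix real $\eta$ and $\sigma>N+1$. The function $b^\sigma$, extended by zero outside $\Omega$, is of class $C^N$. We may therefore multiply (4.3) by $\bar x^{\alpha^j}g_\eta$ and integrate by parts. Now

$$X^{\alpha^i}(\bar x^{\alpha^j}g_\eta)=\begin{cases}\alpha^j!\,g_\eta,&i=j,\\0,&i>j,\end{cases}$$

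and hence

$$\int_\Omega P\,g_\eta\,b^\sigma dx=0. \tag{4.4}$$

The left side is holomorphic for $\operatorname{Re}\sigma>0$, so (4.4) holds for every $\sigma>0$.

The annihilator of $Z$ consists of the functionals $\lambda\circ A_j$, where $\lambda$ annihilates $F_j$. By Cramer's rule, these $\lambda$ are spanned by vectors whose entries are polynomials in $\tau$ of degree at most $2N(R-1)$. So the annihilator of $Z$ has a basis $\lambda_1,\dots,\lambda_\nu$ with polynomial entries of degree at most $2NR\le E$. Define $\Lambda_{ia}=\lambda_a(P_i)$.

For real $\tau$ outside a proper algebraic set, both the chosen basis of $Z$ and the $\lambda_a$ remain linearly independent. The $\lambda_a$ then span all real functionals that annihilate this basis. If also $\sigma>0$, (4.4) shows that $\big(\int_\Omega g_\eta P_ib^\sigma dx\big)_i$ lies in the range of $\Lambda(\tau)$. Every point $(\eta,0)$ is a limit of such $\tau$, and dominated convergence finishes the proof. □

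We now prove the lower bound for the full Sobolev class.

**Theorem 4.1.** *Let $0<\delta\le\delta_0$ and $n\ge1$. Then*

$$\operatorname{dist}(W_\infty^r(M_\delta),\mathcal R_n,L^1)\ge c\,\kappa^{-r(D+1)}s(n,\delta)^{-r}, \tag{4.5}$$

*where one may take*

(a) *$\kappa=1$, if $M$ contains an algebraic piece;*

(b) *$\kappa=\log(1/\delta)$, if a nonempty open part of $M$ is real analytic;*

(c) *$\kappa=\delta^{-\varepsilon}$ for any $M$ and any $\varepsilon>0$, with $c$ depending on $\varepsilon$.*

**Proof.** *Step 1. A polynomial chart.* After a rigid motion, the relevant piece of $M$ contains the graph of a map $\gamma$ over a small cube $[-\rho,\rho]^d$, with $\gamma(0)=0$ and $\gamma'(0)=0$.

In case (a), let $y(x)$ be the polynomial map that defines the piece. In cases (b) and (c), let $y(x)=x''-\tilde\gamma(x')$, where $\tilde\gamma$ is a polynomial map within $\delta/2$ of $\gamma$ in $C^r([-\rho,\rho]^d)$. By Taylor expansion or by Lemma 2.1(iii), we can take $\deg y\le C\kappa$.

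Put

$$\Theta(x)=(x',y(x)),\qquad \mathcal B=(-\rho,\rho)^d\times(-c_1\delta,c_1\delta)^k.$$

For small fixed $\rho$ and $c_1$, the map $\Theta$ has a smooth inverse on a neighborhood of $\overline{\mathcal B}$, and $\Omega:=\Theta^{-1}(\mathcal B)\subset M_\delta$. In case (a) we use the local inverse at the origin. After changing the sign of $y_1$ if necessary, $0<\det\Theta'\le C$ on $\Omega$. The derivatives of $y$ up to order $r$ are bounded by $C$ on the part of $M_\delta$ over $[-\rho,\rho]^d$. The polynomial

$$b(x)=\prod_{i=1}^d(\rho^2-x_i^2)\prod_{j=1}^k\big(c_1^2\delta^2-y_j(x)^2\big)$$

has degree at most $C\kappa$, is positive on $\Omega$, and vanishes on $\partial\Omega$.

*Step 2. Bumps and test polynomials.* For an integer $u\ge1$, let $t_1,\dots,t_u$ be the zeros of the Chebyshev polynomial $T_{3u}$ in $(-\frac12,\frac12)$. They are at least $1/(2u)$ apart. The corresponding Hermite–Fejér polynomials

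$$(1-tt_i)\Big(\frac{T_{3u}(t)}{3u(t-t_i)}\Big)^2$$

have degree less than $6u$. On $[-1,1]$ they are nonnegative and their sum is at most $1$. The $i$th one equals $1$ at $t_i$. By Bernstein's inequality, it is at least $1-1/(16D)$ for $|t-t_i|\le1/(160Du)$. Associate with it the bump $\psi(u(t-t_i))$, where $\psi\ge0$ is a fixed nonzero smooth function supported in $|t|\le1/(160D)$.

Let $S=\lceil As\rceil$, with $A\ge1$ to be chosen, and let $m=\lceil S\delta\rceil$. Use these systems with $u=S$ in the first $d$ variables and $u=m$ in the last $k$. If $m=1$, use instead the constant $1$ as both polynomial and bump in the last $k$ variables.

Taking tensor products and rescaling to $\mathcal B$, we get $L=S^dm^k$ polynomials $\pi_i$ and bumps $\psi_i$ with disjoint supports. On $\mathcal B$ they satisfy

$$\pi_i\ge0,\qquad \sum_i\pi_i\le1,\qquad \pi_i\ge\tfrac{15}{16}\ \text{ on }\operatorname{supp}\psi_i.$$

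By shrinking the support of $\psi$ by a fixed factor, we replace $\frac{15}{16}$ by $1-c_0/4$, where $c_0$ is the constant of Lemma 4.1. The integrals $v=\int_{\mathcal B}\psi_i$ are all equal, and $vL\sim\delta^k$.

For a sign vector $\epsilon$ put $F=\sum_i\epsilon_i\psi_i$. Then

$$\sum_i\Big|\int_{\mathcal B}F\pi_i-v\epsilon_i\Big|\le2\sum_i\int_{\mathcal B}\psi_i(1-\pi_i)\le\frac{c_0vL}2. \tag{4.6}$$

If $m\ge2$, then $m/\delta\le2S$. So in all cases $|\partial^\alpha F|\le CS^{|\alpha|}$ on $\mathbf R^D$ for $|\alpha|\le r$. Since $F$ vanishes unless $x'\in(-\rho,\rho)^d$, it follows that

$$cS^{-r}F\circ\Theta\in W_\infty^r(M_\delta). \tag{4.7}$$

*Step 3. Choice of the signs.* The polynomials $P_i=(\pi_i\circ\Theta)\det\Theta'$ have degree at most $C\kappa S$. Lemma 4.2 gives a matrix $\Lambda$ with

$$\nu+\log(2+E^D/n)\le C\kappa^{D+1}S.$$

On the other hand, $L\ge S\Psi(S)\ge AnS$ by (2.1). Thus (4.1) holds for $A=C_3\kappa^{D+1}$ with a large constant $C_3$.

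Take the sign vector given by Lemma 4.1. Since $\mathcal R_n$ is closed under multiplication by scalars, every $g\in\mathcal R_n$ satisfies

$$\sum_i\Big|v\epsilon_i-\int_\Omega gP_i\,dx\Big|\ge c_0vL.$$

Combining this with (4.6), we find

$$C\int_\Omega|F\circ\Theta-g|\,dx\ge\sum_i\Big|\int_{\mathcal B}(F-g\circ\Theta^{-1})\,\pi_i\Big|\ge\frac{c_0vL}2\ge c\,\delta^k.$$

Hence $\|F\circ\Theta-g\|_1\ge c$. Now (4.5) follows from (4.7) and $S\le C\kappa^{D+1}s$. □

When $m\ge2$, the targets just constructed oscillate across the tube. For the sphere this is unnecessary. The reason is that about $S\delta$ harmonic degrees of size $S$ can be given radial weights with which they all measure the same functional of a ridge profile.

**Lemma 4.3.** *Let $S\in\mathbf N$ and $0<\delta\le1$. The integers in $[S,2S)$ can be divided into $\nu\le CS/\max\{1,S\delta\}$ blocks with the following property. There are continuous functions $v_j$ supported in $[-\delta/2,\delta/2]$, with*

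$$\int v_j\,du=1,\qquad |v_j|\le C/\delta,$$

*numbers $\beta_j$, and a linear functional $c_B$ for each block $B$, such that*

$$\int v_j(u)\int_{\mathbf S^d}G(e^u\langle\xi,x\rangle)\,Y(x)\,d\omega(x)\,du=\beta_j\,c_B(G)\,Y(\xi) \tag{4.8}$$

*for all $j\in B$, $Y\in\mathbf H_j^d$, $\xi\in\mathbf S^d$ and all univariate polynomials $G$.*

**Proof.** Put $m=\lfloor S\delta/8\rfloor$. Divide the integers in $[S,2S)$ into at most $2+S/(m+1)$ progressions with difference $2$ and at most $m+1$ terms. These are the blocks.

Let $v$ be the convolution of two uniform probability densities on $[-\delta/8,\delta/8]$ and $m$ uniform probability densities on $[-2/S,2/S]$. Then $v\in C^m(\mathbf R)$, and its support lies in $[-\delta/2,\delta/2]$. For a block with first element $j_0$, write $j_i=j_0+2i$. For its members define

$$v_{j_i}=\prod_{0\le a<i}\Big(1-\frac{\partial_u}{j_a+d+1}\Big)\prod_{i\le a<m}\Big(1+\frac{\partial_u}{j_a}\Big)\,v.$$

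These functions have integral $1$.

Write $\operatorname{sinc}t=(\sin t)/t$. The elementary inequality $\sin^{-2}t\ge t^{-2}+1/4$ says that $(1+t^2/4)\operatorname{sinc}^2t\le1$. Since every $j_a\ge S$, the Fourier transforms satisfy

$$|\hat v_j(t)|\le\Big(1+\frac{t^2}{S^2}\Big)^{m/2}\Big|\operatorname{sinc}\frac{2t}S\Big|^m\operatorname{sinc}^2\frac{\delta t}8\le\operatorname{sinc}^2\frac{\delta t}8.$$

Fourier inversion gives $|v_j|\le C/\delta$.

Let $V_j(\mu)=\int e^{\mu u}v_j(u)\,du$. Integration by parts yields

$$V_{j_i}(\mu)=\prod_{0\le a<i}\Big(1+\frac\mu{j_a+d+1}\Big)\prod_{i\le a<m}\Big(1-\frac\mu{j_a}\Big)\int e^{\mu u}v(u)\,du.$$

If $j$ and $j+2$ belong to the same block, (2.3) therefore gives

$$a(\mu,j+2)\,V_{j+2}(\mu)=-\frac j{j+d+1}\,a(\mu,j)\,V_j(\mu).$$

The factor on the right does not depend on $\mu$. So $a(\mu,j)V_j(\mu)=\beta_j\,a(\mu,j_0)V_{j_0}(\mu)$ throughout the block, with $\beta_j$ independent of $\mu$.

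By (2.2), the left side of (4.8) for $G(t)=t^\mu$ equals $a(\mu,j)V_j(\mu)Y(\xi)$. It remains to set $c_B(t^\mu)=a(\mu,j_0)V_{j_0}(\mu)$ and extend linearly. □

**Theorem 4.2.** *Let $M=\mathbf S^d\subset\mathbf R^{d+1}$, $0<\delta\le\delta_0$ and $n\ge1$. Then*

$$\operatorname{dist}(\mathcal W^r,\mathcal R_n,L^2(M_\delta))\ge c\,s(n,\delta)^{-r}. \tag{4.9}$$

**Proof.** Let $S=\lceil As\rceil$, where $A$ is a large constant. Let $Y_1,\dots,Y_L$ be the union of real orthonormal bases of the spaces $\mathbf H_j^d$, $S\le j<2S$. Then $L\sim S^d$. For $Y_i\in\mathbf H_j^d$ put

$$\ell_i(g)=\int v_j(u)\int_{\mathbf S^d}g(e^ux)\,Y_i(x)\,d\omega(x)\,du.$$

For $|u|\le\delta/2$, the sphere of radius $e^u$ lies in $M_\delta$. The Cauchy–Schwarz and Bessel inequalities give

$$\sum_i\ell_i(g)^2\le\frac C\delta\int_{-\delta/2}^{\delta/2}\|g(e^u\cdot)\|^2_{L^2(\mathbf S^d)}\,du\le C\|g\|_2^2. \tag{4.10}$$

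Parametrize the sphere, except for one point, by

$$\xi(\tau)=\frac{(2\tau,\,|\tau|^2-1)}{1+|\tau|^2},\qquad\tau\in\mathbf R^d.$$

Define an $L\times\nu$ matrix $\Lambda$, with columns indexed by the blocks of Lemma 4.3, as follows. For $Y_i\in\mathbf H_j^d$ let

$$\Lambda_{iB}(\tau)=\begin{cases}\beta_j(1+|\tau|^2)^{2S}\,Y_i(\xi(\tau)),&j\in B,\\0,&j\notin B.\end{cases}$$

Its entries are polynomials of degree at most $E=4S$. By (4.8) and the Weierstrass theorem, $(\ell_i(g))_i$ lies in the closure of $\Sigma_n(\Lambda)$ for every $g\in\mathcal R_n$.

By (2.1),

$$\frac{S^d}n\ge\frac{AS}{\max\{1,S\delta\}}\ge\max\{A,\,cA\nu\}.$$

Both $L/n$ and $E^d/n$ are of order $S^d/n$. Hence (4.1) holds, with $l=d$, once $A$ is large enough.

Let $\epsilon$ be given by Lemma 4.1, and put $f(x)=\sum_i\epsilon_iY_i(x/|x|)$. Since $\int v_j\,du=1$, we have $\ell_i(f)=\epsilon_i$. By (4.10), every $g\in\mathcal R_n$ satisfies

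$$C\|f-g\|_2\ge L^{-1/2}\sum_i|\epsilon_i-\ell_i(g)|\ge c_0L^{1/2}.$$

Finally, $-\Delta$ has the eigenvalue $j(j+d-1)$ on $\mathbf H_j^d$, so $cS^{-r}L^{-1/2}f\in\mathcal W^r$. This proves (4.9). □

## 5. Conclusions and remarks

For $q\le p$ we have $W_\infty^r(M_\delta)\subset W_p^r(M_\delta)$ and $\|\cdot\|_1\le\|\cdot\|_q\le\|\cdot\|_p$. Sections 3 and 4 therefore give the following two theorems, in which $\phi_*$ is the activation function of Lemma 3.1.

**Theorem 5.1.** *Let $1\le q\le p\le\infty$, $0<\delta\le\delta_0$ and $n\ge n_0$. If $M$ contains an algebraic piece, then*

$$\operatorname{dist}(W_p^r(M_\delta),\Phi_{\phi_*,n},L^q)\sim\operatorname{dist}(W_p^r(M_\delta),\mathcal R_n,L^q)\sim n^{-\frac r{d-1}}+\Big(\frac{\delta^{D-d}}n\Big)^{\frac r{D-1}}. \tag{5.1}$$

*The lower bound holds for every activation function in $L^1_{\rm loc}(\mathbf R)$. For an arbitrary closed smooth $M$, the upper bound remains true, and the lower bound holds with an additional factor $c_\varepsilon\delta^\varepsilon$ for every $\varepsilon>0$.*

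**Theorem 5.2.** *Let $M=\mathbf S^d\subset\mathbf R^{d+1}$, $0<\delta\le\delta_0$ and $n\ge n_0$. Then*

$$\operatorname{dist}(\mathcal W^r,\Phi_{\phi_*,n},L^2(M_\delta))\sim\operatorname{dist}(\mathcal W^r,\mathcal R_n,L^2(M_\delta))\sim n^{-\frac r{d-1}}+\Big(\frac\delta n\Big)^{\frac rd}. \tag{5.2}$$

*The lower bound holds for every activation function in $L^2_{\rm loc}(\mathbf R)$.*

For $d\ge2$, the two terms in (5.1) are equal when $\delta=n^{-1/(d-1)}$. The rate of Lin et al. (2011) therefore extends to tubes of this order of thickness and no further. The threshold depends neither on the smoothness nor on the codimension. If $\delta=n^{-\beta}$ with a fixed $\beta>0$, the deviation in (5.1) equals

$$n^{-r\min\left\{\frac1{d-1},\ \frac{1+\beta(D-d)}{D-1}\right\}+o(1)}$$

for every closed smooth $M$ of dimension $d\ge2$.

Theorem 5.2 shows that a radial perturbation of fixed size brings every network (1.1) with $\phi\in L^2_{\rm loc}(\mathbf R)$ back to at best $n^{-r/d}$. This is the rate of spherical polynomials and zonal networks, and the class of targets has not been enlarged. On a flat slab no such loss occurs, because a network can ignore the normal coordinate. On the shell, normalizing the input to $x/|x|$ before the hidden layer restores the spherical rate, so (5.2) measures what that preprocessing is worth.

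Three limitations should be noted. The upper bound uses a special activation function and gives no control of the size of the parameters. We have not treated $p<q$, and Theorem 5.2 is proved only in $L^2$ and for the sphere. Finally, we do not decide whether the factor involving $\kappa$ in Theorem 4.1(b),(c) can be removed.

## References

Alon, N. (2003). Problems and results in extremal combinatorics I. *Discrete Mathematics*, 273, 31–53.

Bernstein, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications*, 6, 273–285.

Brenner, S. C., & Scott, L. R. (2008). *The mathematical theory of finite element methods* (3rd ed.). New York: Springer.

Cloninger, A., & Klock, T. (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks*, 141, 404–419.

Dai, F., & Xu, Y. (2013). *Approximation theory and harmonic analysis on spheres and balls*. New York: Springer.

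DeVore, R. A., & Lorentz, G. G. (1993). *Constructive approximation*. Berlin: Springer.

Geuchen, P., Salanevich, P., Schavemaker, O., & Voigtlaender, F. (2024). On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

Gordon, Y., Maiorov, V., Meyer, M., & Reisner, S. (2002). On the best approximation by ridge functions in the uniform norm. *Constructive Approximation*, 18, 61–85.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.

Li, J., Mao, T., & Xu, J. (2026). Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276.

Lin, S., Cao, F., & Xu, Z. (2011). Essential rate for approximation by spherical neural networks. *Neural Networks*, 24, 752–758.

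Maiorov, V. E. (1999). On best approximation by ridge functions. *Journal of Approximation Theory*, 99, 68–94.

Maiorov, V. E. (2010). Best approximation by ridge functions in $L_p$-spaces. *Ukrainian Mathematical Journal*, 62, 452–466.

Maiorov, V. E., & Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 81–91.

Mhaskar, H. N., Narcowich, F. J., & Ward, J. D. (1999). Approximation properties of zonal function networks using scattered data on the sphere. *Advances in Computational Mathematics*, 11, 121–137.

Pinkus, A. (2015). *Ridge functions*. Cambridge: Cambridge University Press.

Shaham, U., Cloninger, A., & Coifman, R. R. (2018). Provable approximation properties for deep neural networks. *Applied and Computational Harmonic Analysis*, 44, 537–557.

Shen, Z., Yang, H., & Zhang, S. (2020). Deep network approximation characterized by number of neurons. *Communications in Computational Physics*, 28, 1768–1811.

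Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton: Princeton University Press.
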